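\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newcommand{\algo}{\textsc{MF-RMAB}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Fairness of Exposure\\ in Online Restless Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless multi-armed bandit (RMAB), every arm changes state at every step, whether or not it is pulled. Fairness of exposure asks that the pulls be shared in proportion to the merits of the arms. Sood, Jain and Gujar showed that such a policy can be learned with fairness regret $O(\sqrt{T\ln T})$ over $T$ episodes, when one arm is pulled per step. We give a short proof of their theorem, with the same dependence on every parameter. It uses one exponential supermartingale and two elementary Lipschitz estimates, and the only result it quotes is Hoeffding's lemma. It needs no lower bound on visit counts, and it never has to show that the confidence region contains the true model. The resulting bound has a smaller constant and no additive terms. A second form of it holds without the original burn-in assumption.
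\end{abstract}

\section{Introduction}

\emph{Restless Multi-Armed Bandits} (RMABs) describe the repeated allocation of a scarce resource among agents whose condition keeps evolving \cite{whittle}. In public healthcare, for example, an arm is a patient who is in a good or a bad state, and a pull is an intervention. A planner who maximizes total benefit may never attend to some of the patients. \emph{Fairness of exposure} \cite{wang21} prevents this by making each arm's probability of being pulled proportional to its merit.

Sood, Jain and Gujar \cite{sood} brought this notion to RMABs with unknown dynamics. Their algorithm, \algo, picks a model from a confidence region and plays the policy that is fair for that model. Their main result \cite[Theorem 5.5]{sood} says that, however the model is picked from the region, with probability at least $1-\delta$ the fairness regret after $T>t_0$ episodes satisfies
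\begin{equation}\label{eq:original}
FR^T=\mathcal{O}\left(\frac{L\sqrt{GT\ln(8NT/\delta)}}{\gamma(1-\eta)(1-\omega)}\right).
\end{equation}
Here $N$ is the number of arms, $L$ and $\gamma$ describe the merit function, and $G$ measures how rarely a state-action pair is visited. The parameters $\eta$ and $\omega$ describe the confidence regions after a burn-in of $t_0$ episodes. The explicit bound in their proof has constant $96$ and the additional terms $Nt_0+N\sqrt T$.

That proof combines a lemma on visits, an imported coverage guarantee for the confidence region, a long comparison of upper and lower bounds on steady-state probabilities, and a summation of random confidence radii. It then accounts separately for the burn-in and for the episodes in which coverage fails.

Our proof rests on one observation. If the usual exponential supermartingale of an empirical mean is given a slightly larger penalty per sample, then each visit strictly shrinks its expectation. The expectation therefore decays geometrically in the number of episodes. On the other hand, if any point of the confidence region is far from the truth, then the supermartingale is bounded below, \emph{whatever the number of samples}. Markov's inequality now gives a deterministic error bound of order $\sqrt{G\ln(8Nt/\delta)/t}$ in every episode $t$. What remains is to pass this error through two Lipschitz maps and sum $t^{-1/2}$. Our contributions are:
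\begin{itemize}
\item We prove \eqref{eq:original} for every choice of model from the confidence region, with constant $64$ and no additive terms.
\item We replace the visit lemma, the coverage guarantee and the two exceptional classes of episodes by a single lemma. The steady-state comparison becomes a one-line identity.
\item The same argument gives a bound in terms of the true dynamics, in which $t_0$, $\eta$ and $\omega$ do not appear.
\end{itemize}

Section 2 reviews earlier work, including the sources of our tools. Sections 3 and 4 recall the model and the algorithm, and Section 5 contains the whole proof. The parameter $G$ is described in two ways in \cite{sood}. Section 5 treats one, and the appendix treats the other.

\section{Related Work}

\subsection{Restless Bandits}
Whittle \cite{whittle} introduced restless bandits, and Ni\~no-Mora \cite{nino} gives a recent survey. For unknown dynamics, Wang et al.\ \cite{wang23} analyze an optimistic Whittle index policy. The confidence region of \algo\ and its coverage guarantee come from their paper. We use the definition of the region, but not the guarantee.

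\subsection{Fairness in MAB}
Wang et al.\ \cite{wang21} introduced merit-proportional exposure for stochastic bandits, together with the fairness regret and the two conditions on the merit function used here. Chen et al.\ \cite{chen} extend the notion to combinatorial semi-bandits with delays, and Sharma et al.\ \cite{sharma} study it for combinatorial bandits with full-bandit feedback. In these works the arms have no states.

\subsection{Fairness in RMAB}
Herlihy et al.\ \cite{herlihy} plan with known dynamics and bounded pull probabilities, using the steady-state probability recalled in Section 4.1. Li and Varakantham \cite{li} require every arm to be pulled within each period of a prescribed length. The closest work is \cite{sood}. The model, the algorithm and the theorem are theirs, and so is the outline of passing from transitions to rewards to policies. We know of no other proof of their theorem.

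\subsection{Concentration and Perturbation Bounds}
Empirical transition probabilities are usually controlled in two steps: one bounds the visit counts, and then bounds the error when the counts are typical. See Wolfer and Kontorovich \cite{wolfer}, and Dann et al.\ \cite{dann}, who obtain the count bound from an exponential supermartingale of its own.

Lemma~\ref{lem:main} does both steps at once. It is closest to the self-normalized inequalities of de la Pe\~na \cite{pena} and of Bercu and Touati \cite[Theorem 4.2]{bercu}, which bound the tail of a ratio by a Laplace transform of its denominator. We adapt that idea by reading the decay directly from the supermartingale and absorbing the confidence radius into a completed square.

Our two deterministic tools are classical, and we include their proofs. Identity \eqref{eq:identity} is the two-state case of the perturbation theory of Schweitzer \cite{schweitzer} and Seneta \cite{seneta}. Inequality \eqref{eq:softmax} expresses the smoothness of log-sum-exp in the maximum norm \cite{nesterov}.

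\section{Preliminaries}

We follow the setting of \cite{sood}. There are $N$ arms, each with states $\{0,1\}$ (bad and good) and actions $\{0,1\}$ (not pulled and pulled). Given the past, arm $i$ in state $s$ under action $a$ moves to state $s'$ with an unknown probability $P_i^*(s,a,s')\in[\epsilon,1-\epsilon]$, where $\epsilon>0$.

Time is divided into episodes of $H$ steps. Before episode $t$, the learner chooses a distribution $\pi^t$ on $[N]$. At each step of the episode, it draws one arm afresh from $\pi^t$, pulls it, and observes the transitions of all arms. This is the case of budget $K=1$. We write $\F_t$ for the history before episode $t$. A \emph{visit} to the triple $(i,s,a)$ is a step at which arm $i$ is in state $s$ and receives action $a$.

\subsection{Merit-based fairness}
Each arm has a true reward $\mu_i^*\in[-1,1]$, defined in Section 4.1. Its merit is $g(\mu_i^*)$, where $g$ is a known non-decreasing function on $[-1,1]$ that satisfies two conditions.

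\begin{cond}\label{cond:gamma}
There is $\gamma>0$ with $g(\mu)\ge\gamma$ for all $\mu$.
\end{cond}
\begin{cond}\label{cond:L}
There is $L>0$ with $|g(\mu)-g(\mu')|\le L|\mu-\mu'|$ for all $\mu,\mu'$.
\end{cond}

The optimal fair policy and the fairness regret are
\[
\pi_i^*=\frac{g(\mu_i^*)}{\sum_j g(\mu_j^*)},
\qquad
FR^T=\sum_{t=1}^T\|\pi^t-\pi^*\|_1 .
\]

\section{Methodology}

\subsection{Defining the reward}
For a transition matrix $P$, let $f=f(P,a)\in[0,1]$ be the steady-state probability of the good state when action $a$ is always taken. It solves
\begin{equation}\label{eq:steady}
f=(1-f)\,P(0,a,1)+f\,P(1,a,1).
\end{equation}
The solution is unique unless both states are absorbing, in which case any $f\in[0,1]$ may be used. The reward of $P$ is $\mu(P)=f(P,1)-f(P,0)$, and $\mu_i^*=\mu(P_i^*)$. We also set
\[
\Delta=\min_{i,a}\bigl(1-P_i^*(1,a,1)+P_i^*(0,a,1)\bigr)\ \ge\ 2\epsilon .
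\]

\subsection{Online RMAB}
Fix $\delta\in(0,1)$. Let $N_i^t(s,a)$ count the visits to $(i,s,a)$ before episode $t$. Let $\hat P_i^t(s,a,\cdot)$ be the empirical distribution of their outcomes, chosen arbitrarily if there are none. The confidence region $B_i^t$ consists of the transition matrices $P$ such that, for all $s$ and $a$,
\[
\|P(s,a,\cdot)-\hat P_i^t(s,a,\cdot)\|_1\le d_i^t(s,a):=\sqrt{\frac{4\ln(8Nt^4/\delta)}{\max\{1,N_i^t(s,a)\}}}.
\]
With two states, this says that
\begin{equation}\label{eq:ball}
|P(s,a,1)-\hat P_i^t(s,a,1)|\le d_i^t(s,a)/2 .
\end{equation}
Let $P_i^{+,t}$ and $P_i^{-,t}$ be the members of $B_i^t$ whose entries $P(s,a,1)$ are respectively the largest and the smallest. For $t_0<T$, the two remaining parameters of \eqref{eq:original} are
\begin{align*}
\eta&=\max_{i,\ a,\ t_0<t\le T}\bigl(P_i^{+,t}(1,a,1)-P_i^{-,t}(0,a,1)\bigr),\\
\omega&=\max_{i,\ a,\ t_0<t\le T}\bigl(P_i^{-,t}(1,a,1)-P_i^{+,t}(0,a,1)\bigr).
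\end{align*}
They satisfy $-1\le\omega\le\eta$. Including episodes after $T$ in the maxima would only weaken \eqref{eq:original}. The following is \cite[Assumption 4.1]{sood}. We need it only in order to divide by $1-\eta$ and $1-\omega$.

\begin{assume}\label{assume:eta}
The episode $t_0<T$ is such that $\eta<1$.
\end{assume}

\subsection{\algo}
Before episode $t$, the learner picks any $P_i^t\in B_i^t$ for each arm and sets
\begin{equation}\label{eq:policy}
\mu_i^t=\mu(P_i^t),\qquad \pi_i^t=\frac{g(\mu_i^t)}{\sum_j g(\mu_j^t)}.
\end{equation}
The choice may depend on the history and may be randomized. \algo\ is the choice $P_i^t=P_i^{+,t}$.

\section{Theoretical Results}

Fix any learner of the form \eqref{eq:policy}. We begin with the parameter $G$.

\begin{defn}\label{defn:G}
Let $G\ge1$ be any constant such that, for all $t,i,s,a$, almost surely
\[
\Prob\bigl((i,s,a)\text{ is visited in episode }t\mid\F_t\bigr)\ge 1/G .
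\]
\end{defn}

The proof of \cite[Lemma 5.1]{sood} leads to $G=\max_i1/\psi_i^H$, where $\psi_i^H$ is the probability that all four state-action pairs of arm $i$ are visited in one episode, bounded uniformly over episodes. This value satisfies Definition~\ref{defn:G}, which asks for only one pair at a time.

A finite $G$ exists whenever $N,H\ge2$. Indeed, at the second step of an episode, arm $i$ is in state $s$ with probability at least $\epsilon$. Every arm is drawn with probability at least $\rho=g(-1)/(Ng(1))$, so arm $i$ then receives each action with probability at least $\rho$. Hence $G=1/(\epsilon\rho)$ is admissible. (If $N=1$ the regret is zero, and if $H=1$ then $\psi_i^H=0$.)

Write
\[
\Lambda_t=\ln(8Nt/\delta),\qquad r_t=4\sqrt{G\Lambda_t/t}.
\]
The next lemma is the only probabilistic step. It uses Hoeffding's lemma \cite{hoeffding}: if $X\in[0,1]$ has mean $p$, then $\E e^{\theta(X-p)}\le e^{\theta^2/8}$ for every real $\theta$.

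\begin{lem}\label{lem:main}
With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
|P_i^t(s,a,1)-P_i^*(s,a,1)|\le r_t\qquad\text{for all }t,i,s,a .
\end{equation}
\end{lem}

\begin{proof}
Fix $t,i,s,a$, and put $x=r_t$, $p=P_i^t(s,a,1)$ and $p^*=P_i^*(s,a,1)$. We may assume $x<1$, since otherwise the inequality is trivial. At any moment of the run, let $n$ be the number of visits to $(i,s,a)$ so far, and let $X_1,\dots,X_n\in\{0,1\}$ be the states they led to. For each choice of sign, define
\[
S=\sum_{k=1}^n(X_k-p^*),\qquad Z^\pm=\exp\bigl(\pm xS-x^2n/2\bigr).
\]
Let $Z_u^\pm$ be the value at the start of episode $u$, so that $Z_1^\pm=1$.

\emph{The mean of $Z^\pm$ decays.} A step that is not a visit leaves $Z^\pm$ unchanged. A visit with outcome $X$ multiplies it by $\exp(\pm x(X-p^*)-x^2/2)$. Given everything before that outcome, this factor has mean at most $e^{-3x^2/8}\le1-x^2/4$, by Hoeffding's lemma and $x<1$. So the first visit of an episode shrinks the conditional mean by the factor $1-x^2/4$, and no later step increases it. The first visit occurs with conditional probability at least $1/G$. Hence $\E[Z_{u+1}^\pm\mid\F_u]\le(1-x^2/(4G))Z_u^\pm$, and since $1-x^2/(4G)\ge3/4$,
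\begin{equation}\label{eq:decay}
\E Z_t^\pm\le\Bigl(1-\frac{x^2}{4G}\Bigr)^{t-1}\le\frac43\,e^{-x^2t/(4G)}=\frac43\,e^{-4\Lambda_t}.
\end{equation}

\emph{An error keeps $Z^+$ or $Z^-$ large.} Take $n$ and $S$ at the start of episode $t$, so that $S=n(\hat P_i^t(s,a,1)-p^*)$. Since $\ln(8Nt^4/\delta)\le4\Lambda_t$, inequality \eqref{eq:ball} gives $n|p-p^*|\le|S|+2\sqrt{n\Lambda_t}$, including when $n=0$. If $|p-p^*|>x$, it follows that
\begin{equation}\label{eq:square}
\ln\max\{Z_t^+,Z_t^-\}=x|S|-\frac{x^2n}{2}\ \ge\ \frac{x^2n}{2}-2x\sqrt{n\Lambda_t}\ \ge\ -2\Lambda_t ,
\end{equation}
where the last step is $(x\sqrt n-2\sqrt{\Lambda_t})^2\ge0$.

By \eqref{eq:decay}, \eqref{eq:square} and Markov's inequality, $\Prob(|p-p^*|>x)\le\frac83e^{-2\Lambda_t}$. Summing over the $4N$ triples and all episodes bounds the failure probability by
\[
\sum_{t\ge1}4N\cdot\frac83\Bigl(\frac{\delta}{8Nt}\Bigr)^2=\frac{\pi^2\delta^2}{36N}<\delta.\qedhere
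\]
\end{proof}

The rest of the argument is deterministic. We first pass from transitions to rewards.

\begin{thm}\label{thm:mu}
If \eqref{eq:good} holds, then $|\mu_i^t-\mu_i^*|\le2r_t/\Delta$ for all $i$ and $t$.
\end{thm}

\begin{proof}
Fix $a$, and write $p_s=P_i^t(s,a,1)$ and $f=f(P_i^t,a)$, with stars for the true values. Subtracting the two instances of \eqref{eq:steady} gives
\begin{equation}\label{eq:identity}
(1-p_1^*+p_0^*)(f-f^*)=(1-f)(p_0-p_0^*)+f\,(p_1-p_1^*).
\end{equation}
The right side is a convex combination of numbers in $[-r_t,r_t]$, so $|f-f^*|\le r_t/\Delta$. Add the bounds for $a=0$ and $a=1$.
\end{proof}

We now pass from rewards to policies. Part (b) below is the theorem of \cite{sood}.

\begin{thm}\label{thm:regret}
Let $K=1$, take any $P_i^t\in B_i^t$, and play the policy \eqref{eq:policy}. With probability at least $1-\delta$, the following hold for all $T\ge1$ simultaneously.
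\begin{enumerate}
\item[(a)] Without Assumption~\ref{assume:eta},
\[
FR^T\le\frac{16L\sqrt{GT\ln(8NT/\delta)}}{\gamma\Delta}.
\]
\item[(b)] For every $t_0<T$ that satisfies Assumption~\ref{assume:eta},
\[
FR^T\le\frac{32L\sqrt{GT\ln(8NT/\delta)}}{\gamma(1-\eta)}
\le\frac{64L\sqrt{GT\ln(8NT/\delta)}}{\gamma(1-\eta)(1-\omega)}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Work on the event \eqref{eq:good}. Fix $t$ and put $v_i=\ln g(\mu_i^t)-\ln g(\mu_i^*)$. The distributions $q_i(z)\propto\pi_i^*e^{zv_i}$ run from $q(0)=\pi^*$ to $q(1)=\pi^t$. They satisfy $q_i'=q_i(v_i-\bar v)$, where $\bar v=\sum_jq_jv_j$. By Cauchy--Schwarz, $\|q'\|_1^2\le\sum_iq_i(v_i-\bar v)^2\le\sum_iq_iv_i^2\le\max_iv_i^2$. Conditions~\ref{cond:gamma} and~\ref{cond:L} make $\ln g$ Lipschitz with constant $L/\gamma$, so integrating over $z\in[0,1]$ gives
\begin{equation}\label{eq:softmax}
\|\pi^t-\pi^*\|_1\le\max_i|v_i|\le\frac L\gamma\max_i|\mu_i^t-\mu_i^*| .
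\end{equation}
Let $R=\sqrt{GT\Lambda_T}$. Then $Tr_T=4R$, and $\sum_{t\le T}r_t\le8R$ because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Summing \eqref{eq:softmax} and using Theorem~\ref{thm:mu} proves (a).

For (b), choose $i$ and $a$ attaining the minimum in $\Delta$. Since $T>t_0$ and $P_i^T\in B_i^T$,
\[
1-\eta\le1-P_i^T(1,a,1)+P_i^T(0,a,1)\le\Delta+2r_T .
\]
Rewards lie in $[-1,1]$, so \eqref{eq:softmax} also gives $FR^T\le2LT/\gamma$. Together with (a), this yields
\[
(1-\eta)FR^T\le\Delta\,FR^T+2r_T\,FR^T\le\frac{16LR}{\gamma}+\frac{4LTr_T}{\gamma}=\frac{32LR}{\gamma}.
\]
The last inequality in (b) holds because $0<1-\omega\le2$.
\end{proof}

Since $P_i^{+,t}\in B_i^t$, we recover \cite[Corollary 5.6]{sood}.

\begin{cor}
For $K=1$, with probability at least $1-\delta$, \algo\ satisfies both parts of Theorem~\ref{thm:regret}. In particular, it satisfies \eqref{eq:original} under Assumption~\ref{assume:eta}.
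\end{cor}

The proof uses $L/\gamma$ only as a Lipschitz constant of $\ln g$. For the merit function $g(\mu)=e^{c\mu}$ used in the experiments of \cite{sood}, the factor $L/\gamma=ce^{2c}$ can therefore be replaced by $c$.

\section{Conclusion/Future Work}
The fairness regret bound for \algo\ follows from one decaying supermartingale, one steady-state identity and the Lipschitz property of normalized exponentials. No separate analysis of coverage, visit counts or burn-in is needed. Our argument gains only from the first visit in each episode, and counting the later visits may give a bound that keeps improving with $H$. Lemma~\ref{lem:main} depends on the way arms are pulled only through Definition~\ref{defn:G}, so it is also available for the study of fairness with several pulls per step.

\appendix
\section{$G$ as a Window Length}

The proof of \cite[Lemma 5.1]{sood} takes $G$ to be an inverse visit probability, as we did. The statement of that lemma instead describes $G$ as a number of consecutive episodes within which every state-action pair is visited. The two descriptions differ: for $N\ge2$, an arm has positive probability of going unpulled for any fixed number of episodes, so a window length must depend on the run.

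The theorem holds under this reading too, with the same constants. The argument below is the familiar bound for a random sample size that is bounded from below \cite{pena,combes}. It is not used in Section 5.

\begin{prop}
With probability at least $1-\delta$, the following holds for all positive integers $T$ and $W$. If every triple is visited in every $W$ consecutive episodes among the first $T$, then the bounds of Theorem~\ref{thm:regret} hold at $T$ with $W$ in place of $G$.
\end{prop}

\begin{proof}
Fix $t,i,s,a$ and an integer $1\le m\le t$. Use the notation of the proof of Lemma~\ref{lem:main}, now with $x=4\sqrt{\Lambda_t/m}$. We may again assume $x<1$. By Hoeffding's lemma applied at each visit, both variables $Z_t^\pm e^{3x^2n/8}=\exp(\pm xS-x^2n/8)$ have mean at most $1$. If $|p-p^*|>x$ and $n\ge m-1$, then by \eqref{eq:square} one of them is at least
\[
\exp\bigl(-2\Lambda_t+3x^2(m-1)/8\bigr)\ge\exp(4\Lambda_t-3/8).
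\]
This event therefore has probability at most $3e^{-4\Lambda_t}$. The union over all $t,i,s,a,m$ has probability at most $\sum_{t\ge1}12Nt\,(\delta/(8Nt))^4<\delta$.

Outside this union, let $t\le T$ and take $m=\lceil t/W\rceil$. The window property gives $n\ge\lfloor(t-1)/W\rfloor=m-1$, so $|p-p^*|\le4\sqrt{W\Lambda_t/t}$. This is \eqref{eq:good} for $t\le T$ with $W$ in place of $G$, which is all that the proofs of Theorems~\ref{thm:mu} and~\ref{thm:regret} use.
\end{proof}

\end{document}
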